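\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\nn}{\mathbb{N}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\lh}{\mathfrak{h}}
\newcommand{\ld}{\mathfrak{d}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Orbits of sums of separated monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koiran and Ressayre recognize the orbit of a monomial by diagonalizing the Lie algebra of the input polynomial. We ask how far apart several monomials must be for the orbit of their sum to be recognizable as well. In characteristic~0 we determine the answer up to a polynomial. To measure the separation of two monomials, remove their greatest common divisor and take the larger of the numbers of divisors of the two quotients.

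We give a randomized black box algorithm which recovers a sum of at most $t$ monomials of pairwise separation greater than $4t^2$ after an unknown invertible change of variables. Its cost is polynomial in $t$, the degree and the number of variables, apart from one univariate root computation. The Lie algebra of such a sum is usually zero, and we replace it by a descending chain of Lie algebras defined by differential equations of increasing order. For separation $t^{1/30}$, we show that the recognition problem is NP-hard.

The algorithm also applies to design polynomials of degree $d\ge 6$ with intersection parameter $\tau\le d/3$. Its cost does not depend on $\tau$, whereas the previous algorithm was exponential in~$\tau$.
\end{abstract}

\section{Introduction}

Let $K$ be a field of characteristic 0, and let $f\in K[x_1,\ldots,x_n]$ be given by a black box. We present an algorithm which searches for a decomposition
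\begin{equation}\label{problem}
f(x)=\sum_{u\in S}c_u\,l_1(x)^{u_1}\cdots l_n(x)^{u_n},
\end{equation}
where the $l_i$ are linearly independent linear forms and the exponent vectors $u\in S$ are far from each other. The forms, the exponents and the nonzero coefficients $c_u$ are all unknown. Equivalently, we want to write $f(x)=g(Ax)$, where $A\in GL_n(K)$ and $g=\sum_{u\in S}c_ux^u$. We then say that $f$ lies in the \emph{orbit} of $g$. The case $|S|=1$ is the factorization problem solved by Koiran and Ressayre~\cite{KR}.

Here is what we mean by ``far''. For $a\in\nn^n$, the monomial $x^a$ has $\delta(a)=\prod_i(a_i+1)$ monomial divisors. Let $w^+$ denote the coordinatewise positive part of a vector $w$, so that $x^u/\gcd(x^u,x^v)=x^{(u-v)^+}$. We define
$$\sep(u,v)=\max\bigl\{\delta((u-v)^+),\ \delta((v-u)^+)\bigr\}.$$
The \emph{separation} $\sep(g)$ is the minimum of $\sep(u,v)$ over distinct $u,v\in S$. It is infinite if $|S|=1$.

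Suppose that $f$ has degree at most $d$, and that we look for a polynomial $g$ with at most $t$ monomials. We prove the following.
\begin{itemize}
\item[(i)] If we require $\sep(g)>4t^2$, the decomposition is unique when it exists. A randomized algorithm decides its existence and finds it, using $\mathrm{poly}(n,d,t)$ black box calls and arithmetic operations and one univariate root computation (Corollary~\ref{unique} and Theorem~\ref{main}).
\item[(ii)] If we only require $\sep(g)\ge t^{1/30}$, deciding its existence is NP-hard (Theorem~\ref{hard}).
\end{itemize}
The hypothesis in (i) involves neither $n$ nor $d$, and nothing is assumed to be generic. It holds if any two exponent vectors differ in more than $4\log_2t+4$ coordinates. It also holds if any two of them differ by at least $4t^2$ in some coordinate.

\subsection{From one Lie algebra to a chain}

The Lie algebra $\mathfrak g_f$ consists of the matrices $X$ such that $\sum_{i,j}X_{ij}x_j\,\partial f/\partial x_i=0$. The characterization of monomials in~\cite[Section~3]{KR} rests on the absence of cancellation between different monomials in this equation when $X$ is diagonal. For monomials that are far apart, there is no cancellation for any $X$. This suggests that the method should extend to their sums. However, each monomial imposes a new constraint on $X$. If the exponent vectors span $\qq^n$ we are left with $\mathfrak g_f=0$, and there is nothing to diagonalize.

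We therefore turn to equations of higher order. Rather than the matrices that preserve $f$, we consider those that preserve the \emph{space of equations} of $f$. Writing down all equations of order $k$ would cost $n^{\Theta(k)}$ for small $k$, and we cannot keep $k$ bounded. Instead we build a chain of Lie algebras
$$M_n(K)=\lh_0\supseteq\lh_1\supseteq\lh_2\supseteq\cdots,$$
in which the equations of order $k+1$ may only use vector fields from $\lh_k$. The central point (Proposition~\ref{small}) is that $\lh_k$ shrinks fast enough to compensate for the growth of the order. Applying $k$ elements of $\lh_k$ to a monomial of $g$ can produce at most $t^4$ monomials, all close to the original one, whatever the values of $n$, $d$ and $k$. This keeps the linear algebra of polynomial size, and it rules out cancellations at the next order. After $t$ steps, the forms in~(\ref{problem}) are eigenvectors of a random element of $\lh_t$.

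When $f$ is homogeneous and nonconstant, $\lh_1$ is the normalizer of $\mathfrak g_f$. In the orbit of a monomial involving all the variables, it is the $n$-dimensional centralizer that appears in~\cite[Section~4.2]{KR}.

\subsection{Application to designs and to random polynomials}\label{designs}

A homogeneous polynomial of degree $d$ is an $(n,d,\tau)$ \emph{design polynomial} if the gcd of any two of its monomials has degree less than $\tau$. Sums of $d$-th powers of variables and the Nisan--Wigderson polynomials are examples. A design need not have large separation, but the same algorithm applies to it. To treat the two cases together, we call a polynomial $g$ with exactly $s\ge1$ monomials \emph{admissible} if at least one of the following holds:
\begin{itemize}
\item[(S)] $\sep(g)>4s^2$;
\item[(D)] $g$ is homogeneous of degree $d\ge6$, and the gcd of any two of its monomials has degree less than $\lfloor d/3\rfloor$.
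\end{itemize}
Most sparse forms are admissible, regardless of the relative size of $n$ and~$d$. If $d\geq 6$ and we draw at most $M^{1/100}$ of the $M$ monomials of degree $d$ uniformly at random, admissibility fails with probability $O(M^{-1/25})$ (Proposition~\ref{random}).

\subsection{Comparison with earlier work}

Testing equivalence to an arbitrary sparse polynomial is a known problem. Grigoriev and Karpinski~\cite{GK} gave an exponential time algorithm, and Baraskar, Dewan, Saha and Sinha~\cite{BDSS} proved NP-hardness. To our knowledge, its complexity as a function of the separation has not been studied. Theorem~\ref{hard} shows that hardness persists when the separation is required to be a small power of the number of terms.

The closest positive result is due to Baraskar, Dewan and Saha~\cite{BDS}, following work of Gupta and Saha~\cite{GS} on the Nisan--Wigderson polynomial. They test equivalence to $(n,d,\tau)$ design polynomials with $\tau\le d/3$ in time $(nd)^{O(\tau)}$, and apply this test to random sparse polynomials. In characteristic~0 we improve on their test in two ways. First, our cost is polynomial in the number of monomials for all such $\tau$ when $d\ge6$. This number is at most $n^\tau$, and it can be exponentially smaller. Second, two monomials of a design must differ in more than two thirds of their factors. For multilinear forms, condition (S) only asks that they differ in more than $2\log_2s+2$ factors. On the other hand, the algorithm of~\cite{BDS} also works in large positive characteristic, which we do not consider.

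Several of our ingredients come from earlier papers. The use of Lie algebras for equivalence testing, and the black box computation of linear dependencies, are due to Kayal~\cite{K11,K12}. Choosing operators that act without cancellation on the terms of a sum is the starting point of the vector space decomposition method~\cite{KS,GKS} used in~\cite{BDS}. It also underlies the reconstruction of sums of affine powers from differential equations~\cite{GKP}. The quantity $\delta(a)$ is the \emph{cone size} from identity testing, where it is likewise bounded by the dimension of a vector space~\cite{FGS}. Isolating exponents by polynomials in the operators $x_i\,\partial/\partial x_i$ is a standard device; see~\cite{BDDJ} for a recent application to shift equivalence. Finally, our hardness proof is built on the Calderbank--Shor--Steane construction from quantum error correction~\cite{CS,Steane}.

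\subsection{Fields and complexity}

As in~\cite{KR}, we count black box calls and arithmetic operations in $K$, including tests to zero. The only other operation is the computation of the roots in $K$ of a single characteristic polynomial of degree $n$. The linear forms are sought over $K$, so one should take $K$ algebraically closed to obtain absolute decompositions. Bit complexity over $\qq$ and affine changes of variables are discussed in Remark~\ref{variants}.

The exponents in the running time are large, and we have not tried to reduce them. We also leave open the gap between the exponents $1/30$ and $2$. Our uniqueness result compares admissible decompositions with each other; we do not claim that an admissible polynomial is always the sparsest element of its orbit.

\subsection{Organization of the paper}

Section~\ref{background} collects the standard facts that we need. Section~\ref{structure} defines the chain of Lie algebras and analyzes it for admissible polynomials. The algorithm is derived in Section~\ref{algorithm}. The hardness result is proved in Section~\ref{hardness}, which can be read independently.

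\section{Background}\label{background}

For $a,b\in\nn^n$ we write $a\le b$ for the coordinatewise order, $|a|$ for $\sum_ia_i$, and $\supp a$ for the set of nonzero coordinates. The unit vectors are $e_1,\ldots,e_n$. The function $\delta$ is nondecreasing and satisfies
$$\delta(a+b)\le\delta(a)\delta(b),\qquad 2^{|\supp a|}\le\delta(a).$$

\subsection{Random sampling and interpolation}

Random scalars are drawn independently and uniformly from a finite set $\Lambda$ of integers. By the Schwartz--Zippel lemma~\cite{Schwartz,Zippel}, a nonzero polynomial of degree $e$ vanishes at a random point with probability at most $e/|\Lambda|$.

\begin{lemma}\label{sampling}
Let $\psi$ be a polynomial map of degree at most $e$ from $K^m$ to a vector space. Assume that the span $W$ of its image has dimension at most $N$. Then the values of $\psi$ at $N$ random points span $W$ with probability at least $1-Ne/|\Lambda|$.
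\end{lemma}
\begin{proof}
If the values drawn so far do not span $W$, choose a nonzero linear form $\lambda$ on $W$ that vanishes on them. The polynomial $\lambda\circ\psi$ is nonzero. Hence the next value increases the dimension except with probability $e/|\Lambda|$.
\end{proof}

We also use sparse interpolation~\cite{Zippel}. Given $n,d,t$ and a black box for a polynomial of degree at most $d$ with at most $t$ monomials, a randomized algorithm finds its monomials and coefficients with high probability, using $\mathrm{poly}(n,d,t)$ calls and arithmetic operations.

\subsection{Lie algebras and differential operators}\label{operators}

We write $\partial_i$ for $\partial/\partial x_i$. To a matrix $X\in M_n(K)$ we associate the operator $D_X=\sum_{i,j}X_{ij}x_j\partial_i$. These operators satisfy $[D_X,D_Y]=D_{[Y,X]}$. For every polynomial $h$ and every $A\in GL_n(K)$, the chain rule gives
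\begin{equation}\label{conj}
D_{A^{-1}XA}(h\circ A)=(D_Xh)\circ A.
\end{equation}
It also gives the following identity of power series in $z$:
\begin{equation}\label{flow}
h(\exp(zX)x)=\sum_{j\ge0}\frac{z^j}{j!}(D_X^jh)(x).
\end{equation}
For a Lie subalgebra $\lh$ of $M_n(K)$, let $U_k(\lh)$ be the span of the products of at most $k$ operators $D_X$ with $X\in\lh$. The empty product is the identity.

\begin{lemma}\label{powers}
The operators $\sum_{j=0}^kD_Y^j/j!$, for $Y\in\lh$, span $U_k(\lh)$.
\end{lemma}
\begin{proof}
Rescaling $Y$ shows that their span contains $D_Y^j$ for each $j\le k$. By polarization it contains all symmetrized products of $j$ operators. Since $\lh$ is closed under brackets, a product of $j$ operators differs from its symmetrization by an element of $U_{j-1}(\lh)$. We conclude by induction on~$j$.
\end{proof}

Let $\ld$ be the space of diagonal matrices, and put $\theta_i=x_i\partial_i$. A polynomial $p$ of degree at most $k$ defines an operator $p(\theta)\in U_k(\ld)$, and $p(\theta)x^w=p(w)x^w$. In particular, a space of polynomials which is stable under the $\theta_i$ is spanned by monomials.

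Suppose now that $\ld\subseteq\lh$. The elementary matrices $E_{ij}$ with $i\ne j$ are eigenvectors for the adjoint action of $\ld$, with distinct nonzero weights. So $\lh$ is spanned by $\ld$ and some of these matrices. We draw an \emph{arrow} $i\to j$ when $i\neq j$ and $E_{ij}\in\lh$. The corresponding operator is $x_j\partial_i$. Taking brackets shows that
\begin{equation}\label{transitive}
i\to j,\quad j\to l,\quad i\ne l\qquad\Longrightarrow\qquad i\to l.
\end{equation}
A \emph{move} replaces $w\in\nn^n$ by $w-e_i+e_j$, where $i\to j$ and $w_i\ge1$. The \emph{ball} $B_k(u)$ is the set of vectors that can be reached from $u$ in at most $k$ moves. It depends on $\lh$, and
\begin{equation}\label{ball}
U_k(\lh)\,x^u\subseteq\mathrm{Span}\{x^v:\ v\in B_k(u)\}.
\end{equation}

\section{The orbit of a sum of monomials}\label{structure}

\subsection{A descending chain of Lie algebras}

For any polynomial $f$ we set $\lh_0=M_n(K)$, and for $k\ge1$ we define
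\begin{align*}
I_k&=\{P\in U_k(\lh_{k-1}):\ Pf=0\},\\
\lh_k&=\{X\in\lh_{k-1}:\ PD_Xf=0\text{ for all }P\in I_k\}.
\end{align*}
Thus $X$ is kept if $D_Xf$ satisfies all the equations of $f$ that are available at step $k$. We write $\lh_k(f)$ when the polynomial must be specified.

\begin{lemma}\label{chain}
For every $k\ge1$, the space $\lh_k$ is a Lie algebra. The space of polynomials annihilated by $I_k$ is stable under $D_X$ for all $X\in\lh_k$. If $f(x)=g(Ax)$ with $A$ invertible, then $\lh_k(f)=A^{-1}\lh_k(g)A$.
\end{lemma}
\begin{proof}
Assume by induction that $\lh_{k-1}$ is a Lie algebra. For $X\in\lh_{k-1}$ and $P\in I_k$, the operator $[D_X,P]$ lies in $U_k(\lh_{k-1})$ and maps $f$ to $-PD_Xf$. Therefore
$$\lh_k=\{X\in\lh_{k-1}:\ [D_X,I_k]\subseteq I_k\},$$
and this is a Lie algebra by the Jacobi identity. If $I_k$ annihilates $h$, then for $X\in\lh_k$ and $P\in I_k$ we have $PD_Xh=D_XPh-[D_X,P]h=0$. The last assertion follows from~(\ref{conj}) by induction on $k$.
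\end{proof}

It is therefore enough to study the chain of a sparse polynomial in its own coordinates. In the rest of Section~\ref{structure} we fix
$$g=\sum_{u\in S}c_ux^u,\qquad c_u\ne0,\qquad |S|=s\ge1,$$
and $\lh_k$ stands for $\lh_k(g)$. Whenever we assume that $\ld\subseteq\lh_k$, arrows, moves and balls refer to $\lh_k$. The next lemma says when the diagonal matrices survive one more step. The one after it restricts the moves.

\begin{lemma}\label{survive}
Assume that $\ld\subseteq\lh_k$ and that the balls $B_{k+1}(u)$, for $u\in S$, are pairwise disjoint. Then $\ld\subseteq\lh_{k+1}$.
\end{lemma}
\begin{proof}
Let $P\in I_{k+1}$. By~(\ref{ball}), no two of the polynomials $Px^u$ share a monomial. From $Pg=0$ we obtain $Px^u=0$ for each $u\in S$. If $X$ is diagonal, $D_Xg$ is a linear combination of these $x^u$. Hence $PD_Xg=0$.
\end{proof}

\begin{lemma}\label{closure}
Assume that $\ld\subseteq\lh_k$. A polynomial of degree at most $k$ which vanishes on $S$ also vanishes at every vector that can be reached from $S$ by a sequence of moves.
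\end{lemma}
\begin{proof}
This is clear for $k=0$. For $k\ge1$, let $W$ be the space of polynomials annihilated by $I_k$. It contains $g$, and it is stable under $\lh_k$ by Lemma~\ref{chain}. Stability under $\ld$ shows that $x^u\in W$ for $u\in S$. Since $x_j\partial_ix^w=w_ix^{w-e_i+e_j}$, we have $x^v\in W$ for every reachable vector $v$.

If $p$ has degree at most $k$ and vanishes on $S$, then $p(\theta)g=0$. As $\ld\subseteq\lh_{k-1}$, this means that $p(\theta)\in I_k$. It follows that $p(v)x^v=p(\theta)x^v=0$.
\end{proof}

\subsection{The balls remain small}

The following proposition makes no assumption on the separation of $g$.

\begin{proposition}\label{small}
Assume that $\ld\subseteq\lh_k$, and let $u\in S$.
\begin{itemize}
\item[(i)] Every $v\in B_k(u)$ satisfies $\sep(u,v)\le s$.
\item[(ii)] We have $|B_k(u)|\le s^4$.
\end{itemize}
\end{proposition}
\begin{proof}
For $v\in B_k(u)$ put $a(v)=(u-v)^+$ and $b(v)=(v-u)^+$. Among all expressions
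$$v-u=\sum_{r=1}^{\ell}(e_{j_r}-e_{i_r})\qquad\text{with } i_r\to j_r\text{ for all }r,$$
choose one with $\ell$ minimal. Then $\ell\le k$. No index is both some $j_r$ and some $i_{r'}$: otherwise the two terms would cancel, or could be merged by~(\ref{transitive}). Consequently
$$a(v)=\sum_re_{i_r},\qquad b(v)=\sum_re_{j_r}.$$
Since $a(v)\le u$, any subfamily of these $\ell$ moves can be carried out from $u$, and it leads to a point of $B_k(u)$.

For $J\subseteq\{1,\ldots,n\}$, let $B^J$ be the set of $v\in B_k(u)$ such that $\supp a(v)$ is contained in $J$ and $\supp b(v)$ is disjoint from $J$. We claim that
\begin{equation}\label{images}
|a(B^J)|\le s\qquad\text{and}\qquad|b(B^J)|\le s.
\end{equation}
For $\alpha\in a(B^J)$, consider the polynomial
$$p_\alpha(w)=\prod_{i\in J}\binom{u_i-w_i}{\alpha_i}.$$
Its degree is $|\alpha|\le k$. For $v\in B^J$ we have $p_\alpha(v)\ne0$ if and only if $\alpha\le a(v)$. Given a nontrivial linear combination of the $p_\alpha$, choose a minimal $\alpha$ with nonzero coefficient and a point $v\in B^J$ with $a(v)=\alpha$. The combination does not vanish at $v$. By Lemma~\ref{closure}, it does not vanish identically on $S$. The $p_\alpha$ are thus linearly independent as functions on $S$, so there are at most $s$ of them. The second bound in~(\ref{images}) follows in the same way from the polynomials $\prod_{j\notin J}\binom{w_j-u_j}{\beta_j}$ with $\beta\in b(B^J)$.

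To prove (i), take $J=\supp a(v)$. By selecting subfamilies of moves, we see that $a(B^J)$ contains every $\alpha\le a(v)$ and that $b(B^J)$ contains every $\beta\le b(v)$. Hence $\delta(a(v))\le s$ and $\delta(b(v))\le s$.

To prove (ii), note that $v$ is determined by $a(v)$ and $b(v)$. So $|B^J|\le s^2$ for every $J$. Now choose $J$ uniformly at random. By (i), a given $v\in B_k(u)$ belongs to $B^J$ with probability
$$2^{-|\supp a(v)|}\,2^{-|\supp b(v)|}\ge s^{-2}.$$
Taking expectations gives $s^{-2}|B_k(u)|\le s^2$.
\end{proof}

\subsection{Admissible polynomials}

\begin{proposition}\label{caseS}
If $g$ satisfies {\rm(S)}, then $\ld\subseteq\lh_k$ for all $k$.
\end{proposition}
\begin{proof}
This holds for $k=0$. Assume that it holds for $k$, and let $w\in B_{k+1}(u)\cap B_{k+1}(u')$ with $u,u'\in S$. One extra move can at most double $\delta$, so Proposition~\ref{small}(i) gives $\sep(u,w)\le2s$ and $\sep(u',w)\le2s$. We have
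$$(u-u')^+\le(u-w)^++(w-u')^+,$$
and likewise with $u$ and $u'$ exchanged. Therefore $\sep(u,u')\le4s^2$, which forces $u=u'$. Lemma~\ref{survive} completes the induction.
\end{proof}

\begin{proposition}\label{caseD}
If $g$ satisfies {\rm(D)}, then $\ld\subseteq\lh_k$ for all $k$.
\end{proposition}
\begin{proof}
Let $\tau=\lfloor d/3\rfloor\ge2$. Distinct $u,u'\in S$ satisfy $|(u-u')^+|\ge d-\tau+1>2\tau$. Their balls of radius at most $\tau$ are therefore disjoint for any set of arrows, and Lemma~\ref{survive} gives $\ld\subseteq\lh_\tau$.

We show that $\lh_\tau$ has no arrow $i\to j$ such that $x_i$ occurs in $g$. Suppose that it has one. For $\alpha\in\nn^n$ let $q_\alpha(w)=\prod_l\binom{w_l}{\alpha_l}$. This polynomial has degree $|\alpha|$, and it is nonzero at $w\in\nn^n$ exactly when $\alpha\le w$. If $|\alpha|=\tau$, it is nonzero on at most one point of $S$.

Assume first that $x_i$ occurs only in the monomial $x_i^d$. For $\alpha=(\tau-1)e_i+e_j$, the polynomial $q_\alpha$ vanishes on $S$ but not at $(d-1)e_i+e_j$. This contradicts Lemma~\ref{closure}.

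Otherwise, there are $u\in S$ and $l\ne i$ with $u_i\ge1$ and $u_l\ge1$. Choose $\gamma\le u-e_i-e_l$ with $|\gamma|=\tau-1$. The polynomial
$$p=\frac{q_{\gamma+e_i}}{q_{\gamma+e_i}(u)}-\frac{q_{\gamma+e_l}}{q_{\gamma+e_l}(u)}$$
has degree at most $\tau$ and vanishes on $S$. Its value at $v=u-e_i+e_j$ is
$$p(v)=\frac{q_\gamma(v)}{q_\gamma(u)}\left(\frac{v_i-\gamma_i}{u_i-\gamma_i}-\frac{v_l-\gamma_l}{u_l-\gamma_l}\right).$$
The first factor is nonzero since $\gamma\le v$. In the parentheses, the first fraction is less than 1 and the second is at least 1. So $p(v)\ne0$, again contradicting Lemma~\ref{closure}.

The chain is descending, so from step $\tau$ onwards no move can leave a point of $S$. All the balls around these points are singletons, and Lemma~\ref{survive} applies at every later step.
\end{proof}

We can now describe the chain at an arbitrary point of the orbit.

\begin{theorem}\label{orbit}
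Let $f(x)=g(Ax)$, where $A\in GL_n(K)$ and $g$ is admissible with $s$ monomials. Let $l_1,\ldots,l_n$ be the rows of $A$.
\begin{itemize}
\item[(i)] For every $k$, the algebra $\lh_k(f)$ contains $A^{-1}\ld A$.
\item[(ii)] For every $k$, we have $\dim U_k(\lh_k(f))f\le s^5$.
\item[(iii)] If $k\ge s$ and $x_i$ occurs in $g$, then $l_i$ is a left eigenvector of every matrix in $\lh_k(f)$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{chain} and~(\ref{conj}) we may assume that $A$ is the identity. Assertion (i) is given by Propositions~\ref{caseS} and~\ref{caseD}. Assertion (ii) follows from~(\ref{ball}) and Proposition~\ref{small}(ii).

For (iii) we must show that $\lh_k$ has no arrow $i\to j$. Suppose that it has one, pick $u\in S$ with $u_i\ge1$, and let $v=u-e_i+e_j$. Admissibility implies $v\notin S$. For each point of $S$, choose an affine function which vanishes there but not at $v$. The product of these functions has degree $s\le k$, and contradicts Lemma~\ref{closure}.
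\end{proof}

\begin{corollary}\label{unique}
Two decompositions~{\rm(\ref{problem})} of the same polynomial which both come from admissible polynomials have the same terms. The linear forms that occur in them agree up to order and scaling.
\end{corollary}
\begin{proof}
Let $k$ be at least the number of terms of each decomposition. By Theorem~\ref{orbit}(i), some $X\in\lh_k(f)$ has $n$ distinct eigenvalues in $K$. Fix a basis of left eigenvectors of $X$. By (iii), every form occurring in either decomposition is a multiple of an element of this basis. Both decompositions are therefore the expansion of $f$ in this basis.
\end{proof}

\section{Decomposition into separated monomials}\label{algorithm}

\subsection{Computing the chain}

The space $I_{k+1}$ may have exponential dimension, so we do not compute it. We only need its action on a few polynomials.

\begin{proposition}\label{step}
Suppose that we are given a black box for $f$, a bound $d$ on its degree, a basis of $\lh_k=\lh_k(f)$, and an integer $N\ge\dim U_k(\lh_k)f$. Then a basis of $\lh_{k+1}$ can be computed with high probability using $\mathrm{poly}(n,d,k,N)$ calls and arithmetic operations.
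\end{proposition}
\begin{proof}
Let $X_1,\ldots,X_m$ be the given basis. Put $f_0=f$ and $f_i=D_{X_i}f$, and for $P\in U_{k+1}(\lh_k)$ define
$$\Phi(P)=(Pf_0,Pf_1,\ldots,Pf_m).$$
Each component lies in $W=U_{k+2}(\lh_k)f$, a space of dimension at most $N_1=(n^2+1)^2N$. So the image of $\Phi$ has dimension at most $N_2=(n^2+1)N_1$.

Draw random matrices $Y_1,\ldots,Y_{N_2}\in\lh_k$, and let $P_r=\sum_{j=0}^{k+1}D_{Y_r}^j/j!$. By Lemmas~\ref{sampling} and~\ref{powers}, the $\Phi(P_r)$ span the image of $\Phi$ except with probability $N_2(k+1)/|\Lambda|$. Draw also $N_1$ random points of $K^n$. We apply Lemma~\ref{sampling} to the map that sends a point to the corresponding evaluation form on $W$. It shows that, except with probability $N_1d/|\Lambda|$, no nonzero element of $W$ vanishes at all these points.

We now evaluate each $P_rf_i$ at each of these points $a$. By~(\ref{flow}), $(P_rf_i)(a)$ is the sum of the coefficients of $1,z,\ldots,z^{k+1}$ in
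$$f_i\Bigl(\sum_{j=0}^{k+1}\frac{z^j}{j!}\,Y_r^ja\Bigr).$$
This polynomial in $z$ has degree at most $d(k+1)$, and we obtain it by interpolation. For $i\geq1$, each value $f_i(b)$ needed here is the coefficient of $z$ in $f(b+zX_ib)$, which costs $d+1$ calls.

From these values we compute a basis of the space
$$L=\Bigl\{\lambda\in K^{N_2}:\ \sum_r\lambda_rP_rf=0\Bigr\}.$$
The tuples $\sum_r\lambda_r\Phi(P_r)$ with $\lambda\in L$ are the elements of the image of $\Phi$ whose first component is zero. In other words, they form $\Phi(I_{k+1})$. It follows that $\sum_i\xi_iX_i$ belongs to $\lh_{k+1}$ if and only if
$$\sum_{i=1}^m\xi_i\sum_r\lambda_rP_rf_i=0$$
for all $\lambda$ in the basis of $L$. Evaluating these identities at our $N_1$ points gives a linear system in $\xi$ of polynomial size.
\end{proof}

If the bound $N$ is wrong, this procedure may return a wrong subspace, but its cost obeys the same bound.

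\subsection{The algorithm}

The input consists of $n$, $d$, $t$ and a black box for a polynomial $f$ of degree at most $d$.
\begin{enumerate}
\item Starting from $\lh_0=M_n(K)$, compute $\lh_1,\ldots,\lh_t$ by the procedure of Proposition~\ref{step} with $N=t^5$.
\item Draw a random matrix $X\in\lh_t$. Reject if its characteristic polynomial is not squarefree.
\item Find the eigenvalues of $X$ that lie in $K$, and a left eigenvector for each of them. Complete these row vectors to an invertible matrix $B$.
\item Run sparse interpolation on $f(B^{-1}x)$ with parameters $n,d,t$. Reject unless it returns, within its time bound, an admissible polynomial $h$ of degree at most $d$ with at most $t$ monomials.
\item Test the identity $f(x)=h(Bx)$ at a random point. Output $(h,B)$ if the test succeeds, and reject otherwise.
\end{enumerate}

\begin{theorem}\label{main}
With probability at least $2/3$, this algorithm correctly decides whether $f$ lies in the orbit of an admissible polynomial with at most $t$ monomials, and finds the decomposition if there is one. It uses $\mathrm{poly}(n,d,t)$ black box calls and arithmetic operations, and computes the roots in $K$ of at most one univariate polynomial, of degree $n$.
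\end{theorem}
\begin{proof}
The bound on the cost holds for every input. A pair $(h,B)$ with $f(x)\ne h(Bx)$ passes step~5 with probability at most $d/|\Lambda|$, so a wrong decomposition is unlikely to be output.

Suppose now that $f(x)=g(Ax)$, where $g$ is admissible with $s\le t$ monomials. By Theorem~\ref{orbit}(ii) the bound $N=t^5$ is valid in each round, and step~1 succeeds with high probability. By Theorem~\ref{orbit}(i), the discriminant of the characteristic polynomial is not identically zero on $\lh_t$. Its degree is $n(n-1)$, so step~2 succeeds with high probability as well.

The eigenspaces of $X$ then have dimension 1. By Theorem~\ref{orbit}(iii), each form that occurs in the decomposition is proportional to a row of $B$. Thus $f(B^{-1}x)$ is obtained from $g$ by renaming and scaling variables. It is recovered at step~4 with high probability, and it passes step~5. Taking $\Lambda$ of size $\mathrm{poly}(n,d,t)$ makes the total error probability at most $1/3$.
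\end{proof}

Claim (i) of the introduction follows. Indeed, a polynomial with at most $t$ monomials and separation greater than $4t^2$ is admissible, and by Corollary~\ref{unique} it suffices to check the separation of the output. As written, step~1 makes $O(n^{12}d^2t^{12})$ calls to the black box.

\begin{remark}\label{variants}
Over $\qq$, the size of the numbers does not accumulate along the chain on a positive instance. Each $\lh_k(f)$ is spanned by some of the matrices $A^{-1}E_{ij}A$, so its reduced echelon basis has bit size polynomial in that of~$A$. If we use these bases, a successful run has bit complexity polynomial in $n,d,t$ and the bit size of $(g,A)$.

One can also recover a decomposition $f(x)=g(Ax+b)$ with $A$ invertible and $g$ admissible. The homogenization of $g$ is admissible, and its orbit contains the homogenization of $f$. We decompose the latter and set the new variable to~$1$.
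\end{remark}

\subsection{Random polynomials}

\begin{proposition}\label{random}
Let $n\ge2$, $d\ge6$ and $M=\binom{n+d-1}{d}$. Draw $t\le M^{1/100}$ monomials of degree $d$ independently and uniformly. With probability $1-O(M^{-1/25})$ they are distinct, and every linear combination of them with nonzero coefficients is admissible. The implied constant is absolute.
\end{proposition}
\begin{proof}
Fix one exponent vector $u$, and let $v$ be random.

Suppose first that $\rho=n/d\ge256$, and let $\tau=\lfloor d/3\rfloor\ge d/4$. The monomial $x^u$ has at most $2^d$ divisors of degree $\tau$. Each of them divides $x^v$ with probability $\prod_{j=d-\tau+1}^dj/(n+j-1)\le\rho^{-d/4}$. Since $M\le(e(\rho+1))^d\le\rho^{2d}$, the gcd has degree at least $\tau$ with probability at most
$$2^d\rho^{-d/4}\le\rho^{-d/8}\le M^{-1/16}.$$
So the monomials are distinct and satisfy (D), except with probability $t^2M^{-1/16}\le M^{-1/25}$.

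Suppose now that $n<256d$. Then $M\ge2^{\min(n-1,d)}\ge2^{n/256}$. Let $\zeta$ be the Riemann zeta function. Since $\zeta(11)<2^{1/1024}$, the number of $a\in\nn^n$ with $\delta(a)\le Q$ is at most
$$Q^{11}\sum_{a\in\nn^n}\delta(a)^{-11}=Q^{11}\zeta(11)^n\le Q^{11}M^{1/4}.$$
The vector $v$ is determined by $(u-v)^+$ and $(v-u)^+$. Hence $\sep(u,v)\le4t^2$ with probability at most $(4t^2)^{22}M^{-1/2}$. So the monomials are distinct and satisfy (S), except with probability $4^{22}t^{46}M^{-1/2}=O(M^{-1/25})$.
\end{proof}

\section{Hardness for a smaller separation}\label{hardness}

We reduce from MAX-CUT. Each vertex of the graph will receive a block of variables with exactly two optimal bases, and the monomials will be far apart in both of them.

\subsection{Two binary codes}

Let $r$ be an integer and $\Delta=\lceil r/5\rceil$. We denote by $L^\perp$ the dual of a binary linear code $L$. The following lemma is an application of the classical Wozencraft ensemble.

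\begin{lemma}\label{codes}
For all large enough $r$, one can find in time $2^{O(r)}$ linear codes $C'\subset C\subset\ff_2^{2r}$ such that:
\begin{itemize}
\item[(i)] $C=\{(a,Ta):\ a\in\ff_2^r\}$ for an invertible matrix $T$, and $C\ne C^\perp$;
\item[(ii)] $\dim C'=r-1$;
\item[(iii)] $C$, $C'$ and their duals have minimum distance at least $\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
By the entropy bound on binomial sums, at most $2^{0.94r}$ words of length $2r$ have weight less than $\Delta$. Identify $\ff_2^r$ with the field with $2^r$ elements. For $\gamma\neq0$, let $T_\gamma$ be the matrix of multiplication by $\gamma$ and let $C_\gamma=\{(a,T_\gamma a)\}$. Its dual is $\{(T_\gamma^{\top}b,b)\}$.

The matrix $T_\gamma-T_{\gamma'}$ is invertible for $\gamma\ne\gamma'$. So a nonzero word lies in at most one $C_\gamma$, and in at most one $C_\gamma^\perp$. Thus $C_\gamma$ and $C_\gamma^\perp$ have distance at least $\Delta$ for all but $2\cdot2^{0.94r}$ values of $\gamma$. For at least $2^{r-1}-1$ values, the word $(1,\gamma)$ has odd weight, and then $C_\gamma\ne C_\gamma^\perp$. This gives $C$ when $r$ is large.

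Since $2^r\cdot2^{0.94r}<2^{2r}$, some word $w$ is at distance at least $\Delta$ from $C^\perp$. We define $C'$ by $C'^\perp=C^\perp\cup(w+C^\perp)$. Both $\gamma$ and $w$ are found by exhaustive search.
\end{proof}

\subsection{A block with two optimal bases}

A \emph{block} consists of $2r$ \emph{sites}. Site $p$ carries two variables $x_{p,0},x_{p,1}$, which span a plane $V_p$. A \emph{local basis} is a choice of basis in each $V_p$, up to order and scaling. We single out the $x$-basis and the $y$-basis, where
$$y_{p,0}=x_{p,0}+x_{p,1},\qquad y_{p,1}=x_{p,0}-x_{p,1}.$$
For a linear code $L\subseteq\ff_2^{2r}$ and $\alpha,\beta\in\ff_2^{2r}$, put
\begin{equation}\label{fourier}
W_{L,\alpha,\beta}=\sum_{u\in L}(-1)^{\beta\cdot u}\prod_px_{p,u_p+\alpha_p}
=\frac{|L|}{4^r}\sum_{w\in\beta+L^\perp}(-1)^{\alpha\cdot w}\prod_py_{p,w_p}.
\end{equation}
The second expression is obtained by substituting $x_{p,e}=(y_{p,0}+(-1)^ey_{p,1})/2$ and summing over $u$. We abbreviate $W_{L,0,0}$ to $W_L$. Note that $W_C$ has $s=2^r$ monomials and separation at least $s^{1/5}$ in both bases. The uniqueness of Corollary~\ref{unique} therefore fails at this separation.

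Let $\mathcal W(C)$ be the list of the $4^r$ polynomials $W_{C,\alpha,\beta}$, where $\alpha$ and $\beta$ run over coset representatives for $C$ and $C^\perp$ respectively. Let $\Pi$ consist of the identity and all transpositions of sites. We denote by $\mathcal W$ the concatenation of the lists $\mathcal W(\pi C)$ for $\pi\in\Pi$, and we set $\mu=|\Pi|\,8^r$.

\begin{proposition}\label{gadget}
In any local basis, the polynomials of $\mathcal W$ have at least $\mu$ monomials in total. Equality holds for the $x$-basis and the $y$-basis, and for no other.
\end{proposition}
\begin{proof}
Equality for these two bases follows from~(\ref{fourier}). In an arbitrary local basis, the coefficient of a monomial is a linear form $\phi=\phi_1\otimes\cdots\otimes\phi_{2r}$ on $\bigotimes_pV_p$. Let $\nu_C(\phi)$ be the number of polynomials of $\mathcal W(C)$ on which $\phi$ is nonzero. The total number of monomials is the sum of $\nu_{\pi C}(\phi)$ over $\pi\in\Pi$ and over the $4^r$ coefficient forms $\phi$.

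On each plane $V_p$, let $\sX$ exchange $x_{p,0}$ and $x_{p,1}$, and let $\sZ$ change the sign of $x_{p,1}$. These involutions anticommute, so they have no common eigenvector. Write $\sX^a=\bigotimes_p\sX^{a_p}$ and $\sZ^b=\bigotimes_p\sZ^{b_p}$. The operators $\sZ^b\sX^a$ with $a\in C$ and $b\in C^\perp$ form an abelian group, which acts on $W_{C,\alpha,\beta}$ by the character $(-1)^{\alpha\cdot b+\beta\cdot a}$. These $4^r$ characters are distinct. So $\mathcal W(C)$ is a basis of $\bigotimes_pV_p$, and decomposing $\phi$ in the dual basis gives
\begin{equation}\label{nu}
\nu_C(\phi)=\dim\mathrm{Span}\{\phi\sZ^b\sX^a:\ a\in C,\ b\in C^\perp\}.
\end{equation}

Let $F$ be the set of sites where $\phi_p\sX$ is proportional to $\phi_p$. Let $F'$ be the set of sites where $\phi_p\sZ$ is proportional to $\phi_p$. At a site $p\in F$, the factor of $\phi\sZ^b\sX^a$ is $\pm\phi_p\sZ^{b_p}$, and the two values of $b_p$ give independent forms. At a site $p\notin F$, it is $\pm\phi_p\sX^{a_p}\sZ^{b_p}$, and for fixed $b_p$ the two values of $a_p$ give independent forms. We therefore obtain independent tensors by letting $b$ run over words of $C^\perp$ with distinct restrictions to $F$, and $a$ over words of $C$ with distinct restrictions to the complement of $F$.

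Suppose that $F$ has $n_1$ sites in the first half of the block and $n_2$ in the second. By Lemma~\ref{codes}(i), both $C$ and $C^\perp$ project bijectively onto each half. It follows that
$$\nu_C(\phi)\ge2^{\max(n_1,n_2)}\cdot2^{r-\min(n_1,n_2)}=2^{r+|n_1-n_2|}.$$
The same argument applies to each $\pi C$, with the halves permuted by $\pi$. This proves the lower bound $\mu$.

Assume now that equality holds, so that $\nu_{\pi C}(\phi)=2^r$ for all $\pi$ and $\phi$. Then $n_1=n_2$. If $0<n_1<r$, we can transpose a site of $F$ in the first half with a site outside $F$ in the second half, and this gives $\nu_{\pi C}(\phi)>2^r$. Hence $F$ is empty or is the whole block. Exchanging the roles of $\sX,C$ and $\sZ,C^\perp$, we reach the same conclusion for $F'$.

We claim that $F$ and $F'$ are not both empty. If they were, the forms $\phi\sX^a$ with $a\in\ff_2^{2r}$ would be a product basis of the dual space, and those with $a\in C$ would span the space in~(\ref{nu}). Let $b\in C^\perp$. As $\phi\sZ^b$ is a tensor product, its support in this basis is a product of subsets of $\ff_2$. This support lies in $C$, which has distance at least 2, so it is a single word $a$. Then $\phi_p\sZ^{b_p}$ is proportional to $\phi_p\sX^{a_p}$ at every site. Since $F$ and $F'$ are empty, this forces $a=b$. We would conclude that $C^\perp\subseteq C$, contrary to Lemma~\ref{codes}(i).

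Thus the factors of each coefficient form are either all eigenvectors of $\sX$ or all eigenvectors of $\sZ$. Two coefficient forms that differ at a single site share a factor, so they are of the same kind. All of them are therefore of the same kind, and the local basis is the $y$-basis or the $x$-basis.
\end{proof}

\subsection{The reduction}

Consider a simple graph with vertex set $\mathcal V$ and edge set $\mathcal E$, and an integer $\kappa$ with $1\le\kappa\le|\mathcal E|$. Deciding whether some cut has at least $\kappa$ edges is NP-complete~\cite{GJS}. Let $r\ge21$ be the least integer that is large enough for Lemma~\ref{codes} and satisfies $2^r\ge40r^2|\mathcal V||\mathcal E|$. Put
$$R=17\cdot4^{r-1}|\mathcal E|+1,\qquad t=|\mathcal V|R\mu+4^{r-1}(17|\mathcal E|-9\kappa).$$
Since $R\le5\cdot4^r|\mathcal E|$ and $8^r\le\mu\le4r^28^r$, we have
\begin{equation}\label{sizes}
4^{30}<t<|\mathcal V|R\mu+R\le2^{6r}.
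\end{equation}
We construct a polynomial $f$ as follows.
\begin{enumerate}
\item Give each vertex its own block. List $R$ copies of every polynomial of $\mathcal W$ in the variables of that block.
\item For each edge $\{i,j\}$, add to the list the two products $W_{C'}^{(i)}W_{C'}^{(j)}$ and $W_{C'^\perp}^{(i)}W_{C'^\perp}^{(j)}$. The superscript indicates the block.
\item Multiply each entry of the list by a product of new variables, called its \emph{tag}. Use $4r$ variables for an entry from step~1 and $2r$ variables for an entry from step~2.
\item Let $f$ be the sum of the tagged entries.
\end{enumerate}
This polynomial is multilinear and homogeneous of degree $6r$, and its coefficients are $\pm1$. As $2^r$ is polynomial in the size of the graph, $f$ can be written down in polynomial time, and so can $t$ in unary.

Suppose that we choose the $x$-basis or the $y$-basis in each block. This choice defines a cut, with $c$ edges say. By~(\ref{fourier}), the two entries of an edge have $4^{r-1}+4^{r+1}$ monomials in total if its endpoints use the same basis, and $2\cdot4^r$ monomials otherwise. The number of monomials of $f$ is therefore
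\begin{equation}\label{count}
|\mathcal V|R\mu+4^{r-1}(17|\mathcal E|-9c).
\end{equation}
Two monomials from different entries have disjoint tags. Two monomials from the same entry differ in at least $\Delta$ sites. So in these coordinates the separation of $f$ is at least $2^\Delta\ge t^{1/30}$.

It remains to exclude coordinate systems that mix different sites. From now on, each tag variable also counts as a site, of dimension 1.

\begin{lemma}\label{local}
If $f$ has separation greater than $4$ in some system of linear coordinates, then each of these coordinates involves the variables of a single site.
\end{lemma}
\begin{proof}
Let $n$ be the number of variables. We identify a vector of $K^n$ with the corresponding directional derivative. Let $Q\subseteq\mathrm{Sym}^2K^n$ be the space of second order operators with constant coefficients that annihilate $f$.

Consider coordinates $z$ in which the separation exceeds 4. Let $z^u,z^v$ be monomials of $f$, and let $|\alpha|=|\beta|=2$. If $\partial^\alpha z^u$ and $\partial^\beta z^v$ are nonzero and proportional, then $u-v=\alpha-\beta$ and $\sep(u,v)\le4$. So $u=v$ and $\alpha=\beta$. It follows that $Q$ is spanned by the operators $\partial^\alpha$ such that $z^\alpha$ divides no monomial of $f$.

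We first apply this to the original coordinates. Write $K^n=\bigoplus_pH_p$ according to the sites. Call two sites \emph{linked} if they are distinct and occur in a common tagged entry. If $p$ and $q$ are linked, every product of a variable of $p$ and a variable of $q$ divides a monomial of $f$. For two sites of one block, this holds because the cosets of $C$ cover $\ff_2^{2r}$. In the other cases, the two sites belong to different factors of an entry. Each factor involves all the variables of its sites, because the duals of our codes have distance at least~2. If $p$ and $q$ are not linked, which includes the case $p=q$, no such product divides a monomial of $f$. Hence
\begin{equation}\label{Q}
Q=\bigoplus_{\{p,q\}\text{ not linked}}H_pH_q.
\end{equation}

Now let $Y$ be the endomorphism of $K^n$ which is diagonal in the new coordinates, with eigenvalues $1,\ldots,n$. The space $Q$ is spanned by monomials in these coordinates too. It is therefore stable under the map $ww'\mapsto(Yw)w'+w(Yw')$. Take a nonzero $w\in H_q$ and a site $p\ne q$. We show that the component $(Yw)_p$ of $Yw$ in $H_p$ vanishes.

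If $p$ and $q$ are linked, we use $w^2\in Q$. The component of its image in $H_pH_q$ is $2(Yw)_pw$, and this must be zero by~(\ref{Q}). If they are not linked, choose another site $p'$ in the same block or tag as $p$. Then $p'$ is linked to $p$, and it is neither equal nor linked to $q$. For a nonzero $w'\in H_{p'}$ we have $ww'\in Q$. The component of its image in $H_pH_{p'}$ is $(Yw)_pw'$, which must again be zero.

Thus $Y$ preserves each $H_q$. Its eigenvalues are distinct, so each $H_q$ is spanned by some of the new basis vectors. The lemma follows by passing to the dual basis.
\end{proof}

\begin{theorem}\label{hard}
Let $K$ be any field of characteristic $0$. The following problem is NP-hard. The input is a homogeneous multilinear polynomial $f$ with coefficients $\pm1$, given by its list of monomials, and an integer $t$ in unary. The question is whether the orbit of $f$ over $K$ contains a polynomial with at most $t$ monomials and separation at least $t^{1/30}$.
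\end{theorem}
\begin{proof}
Take $f$ and $t$ as constructed above. If the graph has a cut with $c\ge\kappa$ edges, the corresponding coordinates give separation at least $t^{1/30}$, and at most $t$ monomials by~(\ref{count}).

Conversely, suppose that in some coordinates $f$ has at most $t$ monomials and separation at least $t^{1/30}$. By~(\ref{sizes}) this separation exceeds 4. Lemma~\ref{local} shows that the coordinates consist of a local basis in each block, together with multiples of the tag variables. Different entries still have different tags, so their numbers of monomials add up.

If some block used neither the $x$-basis nor the $y$-basis, Proposition~\ref{gadget} would give at least $|\mathcal V|R\mu+R>t$ monomials. The coordinates therefore define a cut. By~(\ref{count}), this cut has at least $\kappa$ edges.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{BDS}
O.~Baraskar, A.~Dewan and C.~Saha.
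Testing equivalence to design polynomials.
In \emph{Proc. STACS 2024}, LIPIcs 289, pages 9:1--9:22.

\bibitem{BDSS}
O.~Baraskar, A.~Dewan, C.~Saha and P.~Sinha.
NP-hardness of testing equivalence to sparse polynomials and to constant-support polynomials.
In \emph{Proc. ICALP 2024}. Extended version: arXiv:2410.12251.

\bibitem{BDDJ}
M.~Bl\"aser, P.~Dutta, S.~Dutta and G.~Jindal.
Deterministic shift equivalence testing for sparse polynomials.
arXiv:2610.27168, 2026.

\bibitem{CS}
A.~R. Calderbank and P.~W. Shor.
Good quantum error-correcting codes exist.
\emph{Physical Review A}, 54:1098--1105, 1996.

\bibitem{FGS}
M.~A. Forbes, S.~Ghosh and N.~Saxena.
Towards blackbox identity testing of log-variate circuits.
In \emph{Proc. ICALP 2018}.

\bibitem{GKP}
I.~Garc\'ia-Marco, P.~Koiran and T.~Pecatte.
Reconstruction algorithms for sums of affine powers.
In \emph{Proc. ISSAC 2017}.

\bibitem{GJS}
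M.~R. Garey, D.~S. Johnson and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science}, 1:237--267, 1976.

\bibitem{GKS}
A.~Garg, N.~Kayal and C.~Saha.
Learning sums of powers of low-degree polynomials in the non-degenerate case.
In \emph{Proc. FOCS 2020}. arXiv:2004.06898.

\bibitem{GK}
D.~Grigoriev and M.~Karpinski.
A zero-test and an interpolation algorithm for the shifted sparse polynomials.
In \emph{Proc. AAECC 1993}.

\bibitem{GS}
N.~Gupta and C.~Saha.
On the symmetries of and equivalence test for design polynomials.
In \emph{Proc. MFCS 2019}.

\bibitem{K11}
N.~Kayal.
Efficient algorithms for some special cases of the polynomial equivalence problem.
In \emph{Proc. SODA 2011}.

\bibitem{K12}
N.~Kayal.
Affine projections of polynomials.
In \emph{Proc. STOC 2012}.

\bibitem{KS}
N.~Kayal and C.~Saha.
Reconstruction of non-degenerate homogeneous depth three circuits.
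In \emph{Proc. STOC 2019}.

\bibitem{KR}
P.~Koiran and N.~Ressayre.
Orbits of monomials and factorization into products of linear forms.
arXiv:1807.03663, 2018.

\bibitem{Schwartz}
J.~T. Schwartz.
Fast probabilistic algorithms for verification of polynomial identities.
\emph{Journal of the ACM}, 27:701--717, 1980.

\bibitem{Steane}
A.~Steane.
Multiple-particle interference and quantum error correction.
\emph{Proceedings of the Royal Society A}, 452:2551--2577, 1996.

\bibitem{Zippel}
R.~Zippel.
Probabilistic algorithms for sparse polynomials.
In \emph{Proc. EUROSAM 1979}, LNCS 72, pages 216--226.

\end{thebibliography}

\end{document}
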